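\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Dout}{D^{\mathrm{out}}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle {#1}, {#2} \rangle}

\title{\bf A short convergence proof for distributed ADMM\\ over directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rokade and Kalaimani that their distributed Alternating Direction Method of Multipliers (ADMM) converges geometrically over a directed network when the objective is smooth and strongly convex. We keep their parameter conditions and their rate. In place of the small gain argument, we use one inequality for the classical ADMM energy and one estimate of how fast the weights become balanced. The proof also gives simpler and weaker conditions on the parameters.
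\end{abstract}

\section{Introduction}

We consider $n$ agents that wish to solve
\begin{equation}
\label{eq:P1}\tag{P1}
\min_{x\in\R^m}\ \sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ has access to the convex function $f_i$ and messages travel along the edges of a directed graph. When ADMM \cite{boyd} is applied to \eqref{eq:P1}, every step is local except for one network-wide average. Methods for directed graphs differ in how they obtain this average. Khatana and Salapaka \cite{khatana} approximate it to a prescribed accuracy, and Jiang and Charalambous \cite{jiang} compute it exactly in finite time. Rokade and Kalaimani \cite{rk} spend a fixed number $B$ of linear averaging rounds on it, while updating the weights by the balancing rule of \cite{makhdoumi}.

The main theorem of \cite{rk} states that this last method converges at a prescribed geometric rate $\lambda$, under explicit conditions on $B$ and on the penalty parameter. Its proof follows the small gain approach of \cite{diging,panda}. It passes to the conjugate of the objective and establishes a cycle of three bounds between weighted norms of sequences. The last of these requires solving two further coupled bounds. We know of no other proof of the theorem.

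The closest later work is by Yi and Freris \cite{yi}, who replace the local minimization by a gradient step and analyze the resulting method one iteration at a time. They already use the orthogonality of the dual error to the consensus subspace, and their Lemma 1 is a disagreement bound of the same type as \eqref{eq:disagreement} below. Our argument differs from these two as follows.
\begin{itemize}
\item We follow a single scalar, the usual ADMM energy \cite[Appendix A]{boyd}. Contracting such an energy is the method of Deng and Yin \cite{dengyin} and, on undirected graphs, of Shi et al.\ \cite{shi}. Here it takes a few lines, and inexact averaging contributes just one inner product. We need no small gain theorem, no conjugate function and no bound on differences of successive iterates.
\item The weights are balanced only in the limit, which causes an additive error. This error is discarded in \cite{rk} (see Remark \ref{rem:imbalance}), and it appears as a separate term in the rate of \cite{yi}. We show that the hypotheses of \cite{rk} already force it to be $O(\lambda^k)$.
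\end{itemize}

The contributions of this paper are the following.
\begin{itemize}
\item We prove the theorem of \cite{rk} with its original constants (Theorem \ref{thm:main}). The only results quoted are two textbook facts, the Perron--Frobenius theorem and the co-coercivity of gradients.
\item We obtain the same conclusion under two short conditions that are weaker than the original ones (Proposition \ref{prop:main}).
\end{itemize}

Sections \ref{sec:problem} and \ref{sec:algorithm} describe the problem and the algorithm. Section \ref{sec:main} states the results and explains how they fit together, and Section \ref{sec:conclusion} concludes. The complete proof is in Appendices \ref{app:weights}--\ref{app:theorem}. Appendix \ref{app:hyp} discusses the hypotheses and is not used in the proof.

\medskip
\noindent\textbf{Notation:} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm (Frobenius, for matrices), and $\|\cdot\|_2$ for the induced $2$-norm. The all-ones vector in $\R^n$ is $\one$. For a vector or matrix $Z$ with $n$ rows, $Z_\perp:=(I-\one\one^T/n)Z$. Constants in $O(\cdot)$ do not depend on the iteration or round number.

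\section{Problem Formulation}
\label{sec:problem}

The network is a directed graph $G=(V,E)$ without self-loops, where $V=\{1,\dots,n\}$ and $n\ge2$. We write $(i,j)\in E$ when $j$ can send to $i$. Let $C$ be the adjacency matrix, with $C_{ij}=1$ for $(i,j)\in E$ and $C_{ij}=0$ otherwise. Let $d_j:=\sum_iC_{ij}$ be the out-degree of $j$, and $\Dout:=\diag(d_1,\dots,d_n)$. The two assumptions of \cite{rk} are in force throughout.

\begin{assum}
The graph $G$ is strongly connected.
\end{assum}

\begin{assum}
Every $f_i$ is differentiable and $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$.
\end{assum}

For $X\in\R^{n\times m}$ with rows $x_i^T$, put $f(X):=\sum_if_i(x_i)$. This function has the same constants $\mu$ and $L$. Problem \eqref{eq:P1} becomes
\begin{equation}
\label{eq:P2}\tag{P2}
\min_{X,Y}\ f(X)+\mathcal I(Y)\quad\text{s.t.}\quad X=Y,
\end{equation}
where $\mathcal I(Y)$ is $0$ if $Y_\perp=0$ and $\infty$ otherwise. Let $A$ be the multiplier of the constraint. The unique primal-dual optimal point $(X^*,A^*)$ is characterized by
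\begin{equation}
\label{eq:kkt}
X^*_\perp=0,\qquad \nabla f(X^*)+A^*=0,\qquad \one^TA^*=0.
\end{equation}

\section{Algorithm}
\label{sec:algorithm}

We recall Algorithm 1 of \cite{rk} in matrix form. Its parameters are a penalty $\rho>0$ and an integer $B\ge1$. It starts from $X^0=Y^0=A^0=0$ and performs three steps for each $k\ge0$.

\medskip
\noindent\textbf{The $X$ update step:} The agents solve, each for its own row,
\begin{equation}
\label{eq:x}
X^{k+1}=\argmin_X\ f(X)+\ip{A^k}{X}+\frac\rho2\|X-Y^k\|^2.
\end{equation}

\noindent\textbf{The $Y$ update step:} We number the communication rounds consecutively, so that round $b\in\{0,\dots,B-1\}$ of this step has index $t=kB+b$. The weights $w^t\in\R^n$ and the weight matrices $W_t$ are given by
\begin{equation}
\label{eq:w}
w^{t+1}=\tfrac12\big(I+(\Dout)^{-1}C\big)w^t,\qquad W_t:=I-(\Dout-C)\diag(w^t).
\end{equation}
Initially $w_i^0\le d_*^{-(2D+1)}$, where $d_*:=\max_id_i$ and $D$ is the diameter of $G$. The $B$ rounds produce
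\begin{equation}
\label{eq:y}
Y^{k+1}=W_{kB+B-1}\cdots W_{kB}\,X^{k+1}.
\end{equation}

\noindent\textbf{The $A$ update step:} The multiplier becomes
\begin{equation}
\label{eq:a}
A^{k+1}=A^k+\rho(X^{k+1}-Y^{k+1}).
\end{equation}
Since $\one^TW_t=\one^T$, we have $\one^TY^{k+1}=\one^TX^{k+1}$, and hence $\one^TA^k=0$ for all $k$.

\medskip
The network enters the theorem of \cite{rk} through the following number.

\begin{defn}[Consensus factor]
\label{def:delta}
We call $\delta\in[0,1)$ a \emph{consensus factor} if, for all large $t$, there is a vector $p^t$ with $W_tp^t=p^t$, $\one^Tp^t=1$ and $\|W_t-p^t\one^T\|_2\le\delta$.
\end{defn}

A bound in the Frobenius norm implies this one, so our results cover either reading of the norm in \cite{rk}. The existence of consensus factors is checked in Appendix \ref{app:hyp}. Our first lemma shows that $\delta$ also controls how fast the weights converge.

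\begin{lem}
\label{lem:weights}
Let $\delta$ be a consensus factor and $\sigma:=\sqrt{(3+\delta)/4}$. There is a matrix $W$ such that
\begin{enumerate}
\item $W\one=\one$ and $\one^TW=\one^T$;
\item $\|Wz\|\le\delta\|z\|$ whenever $\one^Tz=0$;
\item $\|W_t-W\|_2=O(\sigma^t)$.
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{app:weights}. Weight balancing is known to converge geometrically \cite{rikos}, but we need its rate in terms of $\delta$. We obtain this from the variance estimate for lazy Markov chains that goes back to Mihail \cite{mihail} and Fill \cite{fill}, which we rederive.

\section{Main Result}
\label{sec:main}

The following is Theorem 1 of \cite{rk}, with three recurring expressions abbreviated as $\Delta$, $\eta$ and $\tau$.

\begin{thm}
\label{thm:main}
Let $\delta$ be a consensus factor, $\beta>0$ and $\lambda\in(0,1)$. Suppose that
\begin{gather}
\label{eq:rho}
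L\Big(\frac1{\lambda^2}-1\Big)<\rho<\frac{\lambda\mu}{1+\lambda}\min\Big\{\frac12,\hat c_3\Big\},\\
\label{eq:B}
B\ge\max\bigg\{1,\bigg\lceil\frac{\log(\gamma_1\gamma_3)}{\log(1/\delta)}\bigg\rceil\bigg\},
\end{gather}
where
\begin{gather*}
\Delta:=1+\frac\rho L-\frac1{\lambda^2},\qquad
\eta:=\frac{\mu(1+\lambda)}{\lambda\mu-2\rho(1+\lambda)},\qquad
\tau:=\sqrt{\rho^3\Big(\frac1\beta+\frac1\mu\Big)},\\
\hat c_1:=\frac{\sqrt{\rho(L+\beta)}+\tau\eta}{\hat c_2},\qquad
\hat c_2:=\sqrt\Delta-\frac{2\tau\eta}{\mu},\qquad
\hat c_3:=\frac{\lambda\mu}{4\big(\lambda\mu+L(1+\lambda)(1/\beta+1/\mu)\big)},\\
\gamma_1:=\frac1\mu,\qquad
\gamma_3:=\hat c_1+\rho\eta\Big(1+\frac{2\hat c_1}{\mu}\Big).
\end{gather*}
Then there are constants $c_x,c_a\ge0$ such that, for all $k\ge0$,
\begin{equation}
\label{eq:conclusion}
\|X^k-X^*\|\le c_x\lambda^k,\qquad \|A^k-A^*\|\le c_a\lambda^k.
\end{equation}
\end{thm}

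\begin{rem}
The separate condition on $\lambda$ in \cite{rk} says only that the interval in \eqref{eq:rho} is nonempty. Condition \eqref{eq:B} presupposes that $\log(\gamma_1\gamma_3)$ is defined, that is, $\hat c_2\ne0$ and $\gamma_3>0$. Appendix \ref{app:hyp} says more on this point.
\end{rem}

We deduce the theorem from a stronger statement with no auxiliary constants.

\begin{prop}
\label{prop:main}
Let $\delta$ be a consensus factor, $0<\rho\le\mu$ and $\lambda\in(0,1)$. Then \eqref{eq:conclusion} holds provided that
\begin{equation}
\label{eq:simple}
\text{\rm(a)}\quad\Big(1+\frac\rho L\Big)\Big(1-\frac{\rho\,\delta^{2B}}{\mu}\Big)>\frac1{\lambda^2},
\qquad\qquad
\text{\rm(b)}\quad\Big(\frac{3+\delta}{4}\Big)^B\le\lambda^2.
\end{equation}
\end{prop}

\begin{rem}
Some $\lambda<1$ satisfies \eqref{eq:simple} as soon as $\delta^{2B}<\mu/(L+\rho)$. The hypotheses of Theorem \ref{thm:main} force $\delta^B<\mu/L$, by \eqref{eq:deltaB} below. For large $L/\mu$, the proposition therefore guarantees geometric convergence with about half as many rounds per iteration.
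\end{rem}

To describe the proof, define the errors and the energy
\begin{gather*}
\tilde X^k:=X^k-X^*,\qquad \tilde Y^k:=Y^k-X^*,\qquad \tilde A^k:=A^k-A^*,\\
\En^k:=\|\tilde A^k\|^2+\rho^2\|\tilde Y^k\|^2.
\end{gather*}
Everything we need about the objective is in the next inequality, which holds however $Y^{k+1}$ is chosen.

\begin{lem}
\label{lem:energy}
If $0<\rho\le\mu$, then \eqref{eq:x} and \eqref{eq:a} imply
\begin{equation}
\label{eq:energy}
\|\tilde A^{k+1}+\rho\tilde Y^{k+1}\|^2+\rho\mu\|\tilde X^{k+1}\|^2\le\frac{L}{L+\rho}\,\En^k.
\end{equation}
\end{lem}

The proof is in Appendix \ref{app:energy}. Because $\one^T\tilde A^{k+1}=0$ and $X^*_\perp=0$, the first term of \eqref{eq:energy} is
\begin{equation}
\label{eq:cross}
\|\tilde A^{k+1}+\rho\tilde Y^{k+1}\|^2=\En^{k+1}+2\rho\ip{\tilde A^{k+1}}{Y_\perp^{k+1}}.
\end{equation}
With exact averaging, the inner product would vanish and $\En^k$ would contract. With $B$ rounds, Lemma \ref{lem:weights} bounds $\|Y_\perp^{k+1}\|$ by $\delta^B\|\tilde X^{k+1}\|$ up to a decaying error, so the second term of \eqref{eq:energy} can absorb the inner product. Condition (a) makes the remaining contraction fast enough, and condition (b) makes the error decay fast enough. Appendix \ref{app:prop} carries this out, and Appendix \ref{app:theorem} checks that \eqref{eq:rho} and \eqref{eq:B} imply \eqref{eq:simple}.

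\begin{rem}
\label{rem:imbalance}
In \cite{rk}, the bound $\|Y^k_\perp\|\le\delta^B\|X^k_\perp\|$ is inferred for large $k$ by continuity. Continuity alone does not give it, since a product of weight matrices that does not fix $\one$ maps nonzero consensus vectors out of consensus. Part 3 of Lemma \ref{lem:weights} accounts for this effect.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

We proved the convergence theorem of \cite{rk} from one energy inequality and one estimate on the balancing weights, and weakened its parameter conditions along the way. Lemma \ref{lem:energy} does not refer to the network, so it may also be useful for other inexact averaging schemes.

\appendix
\section*{APPENDIX}

We use the following two textbook facts.

\begin{fact}[Perron--Frobenius, {\cite[Chapter 8]{meyer}}]
\label{fact:pf}
Let $Q$ be a non-negative irreducible matrix with positive diagonal and $\one^TQ=\one^T$. Then its powers converge to $p\one^T$, where $p$ is a positive vector with $Qp=p$ and $\one^Tp=1$.
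\end{fact}

\begin{fact}[Co-coercivity, {\cite[Theorem 2.1.5]{nesterov}}]
\label{fact:coco}
Let $\phi$ be convex and differentiable, let $\ell\ge0$, and suppose that $\ip{\nabla\phi(u)-\nabla\phi(v)}{u-v}\le\ell\|u-v\|^2$ for all $u,v$. Then, for all $u,v$,
\[
\|\nabla\phi(u)-\nabla\phi(v)\|^2\le\ell\,\ip{\nabla\phi(u)-\nabla\phi(v)}{u-v}\le\ell^2\|u-v\|^2.
\]
\end{fact}

\section{Proof of Lemma \ref{lem:weights}}
\label{app:weights}

(1) By \eqref{eq:w}, $\Dout w^{t+1}=Q\Dout w^t$ with $Q:=\frac12(I+C(\Dout)^{-1})$, and Fact \ref{fact:pf} applies to $Q$. Hence $w^t$ has a limit $w$. The vector $\pi:=\Dout w$ satisfies $Cw=\pi$, and $\one^T\pi=\one^T\Dout w^t$ for all $t$. Therefore $W_t\to W:=I-(\Dout-C)\diag(w)$, with $W\one=\one$ and $\one^TW=\one^T$.

\medskip\noindent
(2) If $\one^Tz=0$, then $\|W_tz\|=\|(W_t-p^t\one^T)z\|\le\delta\|z\|$ for large $t$. Let $t\to\infty$.

\medskip\noindent
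(3) Part 1 gives $z^T(I-W)z=z_\perp^T(I-W)z_\perp$ for every $z\in\R^n$. So, by part 2,
\begin{equation}
\label{eq:form}
(1-\delta)\|z_\perp\|^2\le z^T(I-W)z\le2\|z\|^2.
\end{equation}
The diagonal entries of $I-W$ are the $\pi_i$, so taking coordinate vectors for $z$ shows that $0<\pi_i\le2$. Put
\[
\Pi:=\diag(\pi),\qquad \|z\|_\pi^2:=z^T\Pi z,\qquad R:=\Pi^{-1}C\,\diag(w).
\]
Then $R$ is non-negative, $R\one=\one$, $\pi^TR=\pi^T$ and $\Pi(I-R)=I-W$. By Jensen's inequality, $\|Rz\|_\pi^2\le\sum_{i,j}\pi_iR_{ij}z_j^2=\|z\|_\pi^2$.

The relative errors $v_i^t:=w_i^t/w_i-1$ satisfy $v^{t+1}=\frac12(v^t+Rv^t)$ and $\pi^Tv^t=0$. The latter says that $v^t$ is $\pi$-orthogonal to $\one$, so $\|v^t\|_\pi^2\le\|v^t_\perp\|_\pi^2\le2\|v^t_\perp\|^2$. Expanding the square and using \eqref{eq:form}, we get
\begin{align*}
\|v^{t+1}\|_\pi^2
&\le\tfrac12\|v^t\|_\pi^2+\tfrac12(v^t)^T\Pi Rv^t
=\|v^t\|_\pi^2-\tfrac12(v^t)^T(I-W)v^t\\
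&\le\Big(1-\frac{1-\delta}4\Big)\|v^t\|_\pi^2=\sigma^2\|v^t\|_\pi^2.
\end{align*}
Thus $\|w^t-w\|=O(\sigma^t)$, and so $\|W_t-W\|_2=O(\sigma^t)$. \qed

\section{Proof of Lemma \ref{lem:energy}}
\label{app:energy}

Write
\[
x:=\tilde X^{k+1},\quad e:=X^{k+1}-Y^k,\quad g:=\nabla f(X^{k+1})-\nabla f(X^*),\quad h:=g-\rho x,\quad s:=\ip gx.
\]
Subtracting \eqref{eq:kkt} from the optimality condition of \eqref{eq:x} gives $\tilde A^k=-(g+\rho e)$. Also $\tilde Y^k=x-e$. Hence
\begin{equation}
\label{eq:identity}
\En^k=\|g+\rho e\|^2+\rho^2\|x-e\|^2=\|h+\rho e\|^2+\rho s+\rho\big(s+\rho\|e\|^2\big).
\end{equation}
Since $\rho\le\mu$, Fact \ref{fact:coco} applies to $f-\frac\rho2\|\cdot\|^2$ with $\ell=L-\rho$. It gives $\|h\|^2\le\ell(s-\rho\|x\|^2)$ and $\|h\|\le\ell\|x\|$, so
\[
\|h+\rho e\|^2\le\ell\big(s-\rho\|x\|^2\big)+\rho\ell\big(\|x\|^2+\|e\|^2\big)+\rho^2\|e\|^2=(L-\rho)s+\rho L\|e\|^2.
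\]
Inserting this in \eqref{eq:identity} yields $\En^k\le(L+\rho)(s+\rho\|e\|^2)$. The last term of \eqref{eq:identity} is therefore at least $\frac{\rho}{L+\rho}\En^k$, which leaves
\[
\|h+\rho e\|^2+\rho s\le\frac L{L+\rho}\,\En^k.
\]
Finally, $s\ge\mu\|x\|^2$ by strong convexity, and $\tilde A^{k+1}+\rho\tilde Y^{k+1}=\tilde A^k+\rho x=-(h+\rho e)$ by \eqref{eq:a}. \qed

\section{Proof of Proposition \ref{prop:main}}
\label{app:prop}

By (a), we can fix $\varepsilon>\delta^B$ such that
\[
q:=\Big[\Big(1+\frac\rho L\Big)\Big(1-\frac{\rho\varepsilon^2}\mu\Big)\Big]^{-1}\in(0,\lambda^2).
\]
Condition (b) says that $\sigma^B\le\lambda$. By Lemma \ref{lem:weights}, each of the $B$ weight matrices in \eqref{eq:y} is then $W+O(\lambda^k)$, so their product is $W^B+O(\lambda^k)$. The same lemma gives $\|(W^BX)_\perp\|=\|W^BX_\perp\|\le\delta^B\|X-X^*\|$ for every $X$. Hence, for some constant $c$,
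\[
\|Y_\perp^{k+1}\|\le(\delta^B+c\lambda^k)\|\tilde X^{k+1}\|+c\lambda^k\|X^*\|.
\]
Square this using $(u+v)^2\le(1+\theta)u^2+(1+1/\theta)v^2$, with $\theta>0$ so small that $(1+\theta)\delta^{2B}<\varepsilon^2$. For all large $k$ we obtain
\begin{equation}
\label{eq:disagreement}
\|Y_\perp^{k+1}\|^2\le\varepsilon^2\|\tilde X^{k+1}\|^2+O(\lambda^{2k}).
\end{equation}
By Young's inequality and \eqref{eq:disagreement},
\begin{align*}
2\rho\big|\ip{\tilde A^{k+1}}{Y_\perp^{k+1}}\big|
&\le\frac{\rho\varepsilon^2}\mu\|\tilde A^{k+1}\|^2+\frac{\rho\mu}{\varepsilon^2}\|Y_\perp^{k+1}\|^2\\
&\le\frac{\rho\varepsilon^2}\mu\En^{k+1}+\rho\mu\|\tilde X^{k+1}\|^2+O(\lambda^{2k}).
\end{align*}
Combine this with \eqref{eq:energy} and \eqref{eq:cross}. The terms in $\tilde X^{k+1}$ cancel, and for all large $k$,
\[
\En^{k+1}\le q\,\En^k+O(\lambda^{2k}).
\]
Since $q<\lambda^2$, summing a geometric series gives $\En^k=O(\lambda^{2k})$. Now \eqref{eq:conclusion} follows, because $\|\tilde A^k\|^2\le\En^k$ by definition and $\rho\mu\|\tilde X^{k+1}\|^2\le\En^k$ by \eqref{eq:energy}. \qed

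\section{Proof of Theorem \ref{thm:main}}
\label{app:theorem}

We check the hypotheses of Proposition \ref{prop:main}. Put $r:=\rho/L$. From \eqref{eq:rho} and $\lambda<1$ we have $0<\Delta<r$ and $0<\mu-2\rho(1+1/\lambda)<\mu-4\rho$. In particular, $\rho<\mu$ and $\eta>0$. The definitions give
\begin{equation}
\label{eq:product}
\hat c_2\gamma_3=\frac{\mu\sqrt{\rho(L+\beta)}}{\mu-2\rho(1+1/\lambda)}+\tau\eta+\rho\eta\sqrt\Delta>\frac{\mu\sqrt{\rho L}}{\mu-4\rho}.
\end{equation}
By \eqref{eq:B}, $\gamma_3>0$ and $\delta^B\le\mu/\gamma_3$. Since $\hat c_2<\sqrt\Delta$, it follows that
\begin{equation}
\label{eq:deltaB}
\delta^B<(\mu-4\rho)\sqrt{\frac\Delta{\rho L}}<\frac{\mu-4\rho}L\le1-4r.
\end{equation}
Therefore
\[
(1+r)\frac{\rho\,\delta^{2B}}\mu<(1+r)\frac{(\mu-4\rho)^2}{\mu L}\,\Delta<(1+r)(1-4r)\Delta<\Delta,
\]
which is (a) after rearranging. For (b), the convexity of $u\mapsto u^B$, then \eqref{eq:deltaB}, and finally $\Delta>0$ give
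\[
\Big(\frac{3+\delta}4\Big)^B\le\frac{3+\delta^B}4<1-r<\frac1{1+r}<\lambda^2.
\]
This completes the proof. \qed

\section{Remarks on the hypotheses of Theorem \ref{thm:main}}
\label{app:hyp}

\textbf{Existence of $\delta$:} Let $0<w_i^0\le d_*^{-(2D+1)}$ for all $i$. We show that a consensus factor exists unless $G$ is a directed cycle and $w^0=\one$. In that case every $W_t$ is a permutation matrix, so none exists.

Part (1) of Appendix \ref{app:weights} did not use $\delta$, and Fact \ref{fact:pf} gives $\pi>0$. If $d_*\ge2$, then $n\le1+d_*+\dots+d_*^D<d_*^{2D}$, so $\sum_i\pi_i=\sum_id_iw_i^0<1$. If $d_*=1$, then $G$ is a directed cycle and each $\pi_i$ is the mean of the initial weights. Outside the excluded case, we thus have $0<\pi_i<1$ for all $i$.

So $W$ is non-negative and doubly stochastic, with positive entries on the diagonal and on $E$. By Jensen's inequality $\|Wz\|\le\|z\|$, with equality only if $z$ is constant. Hence $\|W-\one\one^T/n\|_2<1$. For large $t$, Fact \ref{fact:pf} applies to $W_t$ and provides a probability vector $p^t$ fixed by it. Every limit point of $p^t$ is fixed by $W$ and so equals $\one/n$. Thus every $\delta$ with $\|W-\one\one^T/n\|_2<\delta<1$ is a consensus factor.

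\medskip\noindent
\textbf{The sign of $\gamma_3$:} It is asserted in \cite{rk} that \eqref{eq:rho} implies $\hat c_2>0$. This fails near the left endpoint of the interval, where $\Delta\to0$. There $\hat c_2<0$, so $\gamma_3<0$ by \eqref{eq:product}, and \eqref{eq:B} has no meaning.

One cannot read \eqref{eq:B} as merely $B\ge1$ in that range. Fix any $\rho$ and $\lambda$, and take two agents with $f_{1,2}(x)=\frac12(x\mp1)^2$, equal weights $\omega$ and $B=1$. All errors are multiples of $(1,-1)^T$, and their coefficients obey
\[
x^{k+1}=\frac{\rho y^k-a^k}{1+\rho},\qquad a^{k+1}=a^k+2\omega\rho\,x^{k+1},\qquad y^{k+1}=(1-2\omega)x^{k+1},
\]
with $(a^0,y^0)=(-1,0)$. At $\omega=0$, this linear map of $(a,y)$ has the simple eigenvalue $1$, with left eigenvector $(1,0)$. For small $\omega>0$ it therefore has an eigenvalue above $\lambda$ whose left eigenvector is not orthogonal to $(a^0,y^0)$, and \eqref{eq:conclusion} fails. Proposition \ref{prop:main} does cover the whole interval \eqref{eq:rho}, since $\Delta>0$ makes \eqref{eq:simple} true for all large $B$.

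\end{document}
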